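# The Firing Rate Is a Sharp Lower Bound on the Eigenfrequencies of the θ-Neuron in White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequency of the slowest transient mode of a population of θ-neurons has been reported to stay below the stationary firing rate $\nu_0$. We prove that for Gaussian white noise the opposite holds. For every mean input and every positive noise amplitude, the $n$-th Fokker–Planck eigenvalue satisfies $\operatorname{Im}\lambda_n>2\pi n\nu_0$, and the constant is optimal for each $n$. Far below threshold, the frequency of the first mode exceeds the rate by a factor that diverges as the squared logarithm of the rate. For fixed parameters, $|\operatorname{Im}\lambda|>2\pi\nu_0$ also holds for transient modes of bounded damping in Ornstein–Uhlenbeck noise with sufficiently short correlation time.

---

A population of neurons adjusts its firing rate to a new stimulus through damped oscillations, whose frequencies and decay rates are given by the eigenvalues of a Fokker–Planck operator. Naundorf, Geisel and Wolf [1] computed these eigenvalues numerically for the θ-neuron with correlated noise. They identified the cut-off of the rate response with the frequency $f_c=\operatorname{Im}\lambda_1/2\pi$ of the first excited mode, and reported $f_c<\nu_0$ over the parameters they examined. Later work showed that models with a sharper spike onset respond faster [2].

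The relation between $f_c$ and $\nu_0$ has since been used mainly as an approximation. Reduced rate models set $f_c\approx\nu_0$ [3], or estimate the eigenvalues from interspike-interval statistics [4]. There is an exact identity for the difference between the two frequencies of a general noisy oscillator [5], but it does not give the sign. A rigorous spectral theory exists for models with a finite threshold [6]. We know of no proved inequality between $f_c$ and $\nu_0$ for the θ-neuron.

In this letter we show that, in white noise, the firing rate is a *lower* bound on $f_c$, and that $n\nu_0$ bounds the frequency of the $n$-th mode from below. No constant in these bounds can be increased, and no bound $f_c\le C\nu_0$ holds. The main step expresses a nonlocal term in a Riccati equation as an average over random matrices, which makes a maximum principle available.

The model of [1] is

$$\tau\dot\theta=(1-\cos\theta)+(I_0+\sigma\sqrt\tau\,z)(1+\cos\theta),\qquad \tau_c\dot z=-z+\eta(t),$$

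where $\eta$ is Gaussian white noise, $\sigma>0$, and spikes occur at $\theta=\pi$. Put $D=\sigma^2/2$, $v=D^{-1/3}\tan(\theta/2)$ and $I=D^{-2/3}I_0$, and measure time in units of $\tau D^{-1/3}$. For $\tau_c=0$ the dynamics is $\dot v=v^2+I+\sqrt2\,\eta$, and the eigenvalue problem reads

$$\lambda p=-J',\qquad J=(v^2+I)p-p'. \tag{1}$$

Here $p\,dv$ is required to be a smooth density on the circle. Our main result is the following.

***Theorem.*** *Let $\tau_c=0$. For every real $I$, the nonzero eigenvalues of (1) form conjugate pairs $\lambda_n,\bar\lambda_n$, $n\ge1$, with $0>\operatorname{Re}\lambda_1>\operatorname{Re}\lambda_2>\cdots$ and*

$$\operatorname{Im}\lambda_n>2\pi n\,\nu_0 . \tag{2}$$

*Moreover,*

$$\frac{\operatorname{Im}\lambda_n}{2\pi n\nu_0}\to1\quad(I\to+\infty,\ n\text{ fixed}),\qquad\quad \frac{f_c}{\nu_0}\sim32\,|I|^3\quad(I\to-\infty). \tag{3}$$

We first label the eigenvalues by the zeros of their Fourier-transformed eigenfunctions. We then prove (2), derive (3), and finally turn to correlated noise. Throughout, $\mathbb H$ is the closed upper half-plane and $Q$ is the closed first quadrant.

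We begin with the Fourier transform, as in the theory of one-dimensional disordered systems [7]. Write $\int p\,e^{ikv}dv=y(ik)$ for $k>0$. Then (1) becomes

$$y''+\Big(I+x-\frac{\lambda}{x}\Big)y=0 . \tag{4}$$

For $\lambda=0$, the solution that decays along the positive imaginary axis is $y_0(x)=\operatorname{Ai}\big(e^{-i\pi/3}(I+x)\big)$.

We use the standard Liouville–Green asymptotics [8] in the following form. For complex $\lambda$ and $I$, Eq. (4) has a unique solution $Y$ with $Y/y_0=1+O(|x|^{-1/2})$ as $x\to\infty$ in closed subsectors of $-2\pi/3<\arg x<4\pi/3$. It is holomorphic in $(\lambda,I)$. The estimate is locally uniform in these parameters and may be differentiated. Solutions independent of $Y$ are unbounded on the positive imaginary axis.

The exponents of (4) at the origin are $0$ and $1$, so $\Phi(\lambda,I)=Y(0)$ is an entire function. It vanishes exactly when $Y$ is a multiple of the entire solution $y=x+\cdots$. Note that $\Phi(0,I)=y_0(0)\neq0$ for $I\in\mathbb H$.

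Let $I$ be real, and let $p\ne0$ be any integrable solution of (1) with $\int p=0$. Every eigenfunction with $\lambda\neq0$ is of this kind. The transform of $p$ is bounded, continuous and zero at $k=0$. If it does not vanish identically on $k>0$, then $\Phi(\lambda,I)=0$. Otherwise the same argument applied to $\bar p$ gives $\Phi(\bar\lambda,I)=0$.

Conversely, if $\Phi(\lambda,I)=0$, then $p=\int_0^\infty y(ik)e^{-ikv}dk$ solves (1). The delta function in the second derivative of its transform does no harm, because it is multiplied by $k$. Integration by parts gives a differentiable expansion of $p$ in powers of $1/v$, which starts at $v^{-2}$ and is the same at both ends. Thus $p\,dv$ is smooth on the circle. The nonzero eigenvalues are therefore the zeros of $\Phi$ and their conjugates.

The stationary density has transform $y_0(ik)/y_0(0)$ and tails $\nu_0/v^2$. With $u_0=y_0'/y_0$, the kink of the transform at $k=0$ gives Halperin's formula [7],

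$$\pi\nu_0=\operatorname{Im}u_0(0)=\frac{1}{\pi\,[\operatorname{Ai}^2(-I)+\operatorname{Bi}^2(-I)]}. \tag{5}$$

To label the zeros of $\Phi$ we allow $I\in\mathbb H$ and follow the node-counting method of Loeffel and Martin [9]. For a zero of $\Phi$, call the zeros of $y$ in $\mathbb H$ its *nodes*. They are simple and include the origin.

***Lemma 1.*** *For each $I\in\mathbb H$ and $n\ge1$, exactly one zero $\lambda_n(I)$ of $\Phi$ has $n$ nodes. It is continuous in $I$ and lies in the open second quadrant. Its nodes lie in $Q$.*

*Proof.* On the real axis the flux $j=\operatorname{Im}(\bar yy')$ obeys

$$j'=\Big(\frac{\operatorname{Im}\lambda}{x}-\operatorname{Im}I\Big)|y|^2,\qquad j(0)=0. \tag{6}$$

Since $y'/y\sim i\sqrt x$, the flux is positive for large $x$, which forces $\operatorname{Im}\lambda>0$. The bracket is then negative for $x<0$. For $x>0$ it changes sign at most once, from plus to minus. Hence $j>0$ for all real $x\neq0$.

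The flux of $k\mapsto y(ik)$ has derivative $k^{-1}(k^2+k\operatorname{Im}I+\operatorname{Re}\lambda)|y|^2$ and vanishes at $0$ and $\infty$. So $\operatorname{Re}\lambda<0$, and this flux is negative for all $k>0$.

Thus no node other than the origin lies on either axis. The nodes are also bounded, locally uniformly in $(\lambda,I)$. The number of nodes in each open quadrant is therefore locally constant on the set $\{\Phi=0,\ I\in\mathbb H\}$.

Now substitute $x=e^{i\pi/3}r$, $I=e^{i\pi/3}\zeta$ and $\lambda=e^{2\pi i/3}Z$. This gives

$$y_{rr}=(\zeta+r-Z/r)\,y. \tag{7}$$

For $\zeta\ge0$ this is a self-adjoint Sturm–Liouville problem on $r>0$ with weight $1/r$. Its eigenvalues $0<Z_1<Z_2<\cdots$ give simple zeros of $\Phi$, and the $n$-th eigenfunction has $n-1$ positive zeros.

This eigenfunction has no nonreal zeros in $r$. Indeed, along a horizontal line its flux has derivative $(1+Z/|r|^2)|y|^2\operatorname{Im}r$ and tends to zero on the right, so it never vanishes when $\operatorname{Im}r\ne0$. The count and the location of the nodes are therefore as claimed for $\zeta\ge0$.

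It remains to show that a zero with $n$ nodes cannot escape to infinity while $I$ stays bounded. Normalize $\int_0^\infty|y|^2dr/r=1$, and put $M=\int_0^\infty(|y_r|^2+r|y|^2)\,dr$. By (7) and the Cauchy–Schwarz inequality, $Z=M+O(\sqrt M)$. So $|Z|\to\infty$ implies $\arg Z\to0$. In the variable $t=Zr$, a multiple of $y$ then converges locally uniformly to $\sqrt t\,J_1(2\sqrt t)$, which has infinitely many positive zeros. By Hurwitz's theorem the number of nodes tends to infinity.

By Rouché's theorem, the total multiplicity of the zeros with $n$ nodes is now locally constant in $I\in\mathbb H$. It therefore equals one, and the zero is continuous in $I$. No node can enter the open second quadrant. ∎

For real $I$ these labels order the modes by their damping. Let $U=v^3/3+Iv$ and $S(v)=\int_{-\infty}^ve^U$. Equation (1) gives $(e^{-U}J')'=\lambda e^{-U}J$, and so

$$J(v)=J(\infty)+\lambda\int_v^\infty\big(S(w)-S(v)\big)J(w)e^{-U(w)}dw .$$

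Since $\int Se^{-U}<\infty$, this equation can be iterated, and $J(\infty)\ne0$ for an eigenfunction. The resulting series for $J(-\infty)/J(\infty)$ is the Fredholm series of the positive trace-class kernel $S(\min(w,w'))$ on $L^2(e^{-U}dw)$. Periodicity therefore requires $\prod_l(1+\lambda g_l)=1$, where the $g_l>0$ are the eigenvalues of this kernel.

The modulus of this product increases strictly with $\operatorname{Im}\lambda>0$ on every vertical line. Hence no two $\lambda_n$ have the same real part. At $I=0$ we have $\operatorname{Re}\lambda_n=-Z_n/2$, and by continuity this order persists for all real $I$.

We next express $\lambda_n$ through its nodes $x_1=0,x_2,\dots,x_n$. Let $P=\prod_j(x-x_j)$ and define

$$u=\frac{y'}y-\frac{P'}P,\qquad W(x)=2\sum_{j=1}^n\frac{u(x)-u(x_j)}{x-x_j},\qquad T=u'+W. \tag{8}$$

We include the stationary solution as the case $n=0$, with $u=u_0$ and $W=0$. All three functions are holomorphic near $\mathbb H$. At infinity in $\mathbb H$, locally uniformly in $I$,

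$$u\sim i\sqrt x,\qquad \sqrt x\,W\to2ni,\qquad \sqrt x\,T\to(2n+\tfrac12)i .$$

In these variables Eq. (4) reads

$$u'+u^2+I+x=\frac\lambda x-\frac{P''}P-2u\frac{P'}P. \tag{9}$$

After $W$ is added to both sides, the right side is a linear combination of the fractions $1/(x-x_j)$. The left side is regular at the nodes, so both sides vanish. The residues of $P''/P$ sum to zero, and we obtain

$$u^2=-(I+x+T),\qquad \lambda_n=2\sum_{j=1}^nu(x_j). \tag{10}$$

By (5), inequality (2) will follow if every node satisfies $\operatorname{Im}u(x_j)>\operatorname{Im}u_0(0)$. The obstacle is the nonlocal term $W$, which depends on unknown complex nodes. The next lemma controls it wherever in $\mathbb H$ they lie.

***Lemma 2.*** *Let $u$ be any function holomorphic near $\mathbb H$, let $x_1,\dots,x_n\in\mathbb H$, and define $W$ and $T$ as in (8). Let $c\ge0$. If $\operatorname{Im}T\ge-c$ on $\mathbb H$, then $\operatorname{Im}W\ge-c$ on $\mathbb H$. The same holds for real parts.*

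*Proof.* The case $n=0$ is trivial. Otherwise fix $x\in\mathbb H$ and let

$$N=\operatorname{diag}(x,x_1,x_1,\dots,x_n,x_n)$$

act on $\mathbb C^{2n+1}$, with first basis vector $e_0$. Take a standard complex Gaussian vector $\psi$, and let $\Pi$ be the orthogonal projection onto $\psi^\perp$. Let $A$ be the restriction of $\Pi N$ to $\psi^\perp$, and put $f=\Pi e_0$. Such random compressions are familiar for Hermitian matrices [10]. We claim that

$$W(x)=\mathbb E\,\langle f,T(A)f\rangle. \tag{11}$$

The numerical range of $A$ lies in the convex hull $K$ of $x,x_1,\dots,x_n$. Both sides of (11) are therefore linear in $u$ and continuous under uniform convergence near $K$. By Runge's theorem it suffices to treat polynomials. By expansion in $1/\mu$, it then suffices to treat $u(t)=1/(\mu-t)$ for large real $\mu$. For this function,

$$T(t)=\Big(2\frac{P'(\mu)}{P(\mu)}-\partial_\mu\Big)\frac1{\mu-t}. \tag{12}$$

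With $G=(\mu-N)^{-1}$, the Schur complement formula reads

$$\Pi(\mu-A)^{-1}\Pi=G-\frac{G\psi\psi^*G}{\psi^*G\psi}.$$

The $|\psi_l|^2$ are independent exponential variables of mean one. Writing $1/\psi^*G\psi=\int_0^\infty e^{-\alpha\psi^*G\psi}d\alpha$, we find

$$\mathbb E\frac{|\psi_0|^2}{\psi^*G\psi}=\int_0^\infty\Big(1+\frac\alpha{\mu-x}\Big)^{-2}\prod_j\Big(1+\frac\alpha{\mu-x_j}\Big)^{-2}d\alpha .$$

Consequently

$$\mathbb E\langle f,(\mu-A)^{-1}f\rangle=\frac1{\mu-x}-P(\mu)^2\int_\mu^\infty\frac{dt}{(t-x)^2P(t)^2}.$$

The operator in (12) maps the right side to $T(x)-(\mu-x)^{-2}=T(x)-u'(x)=W(x)$. This proves (11).

Now let $F$ be holomorphic near $\mathbb H$ with $\operatorname{Im}F\ge0$ on $\mathbb H$. Since the numerical range of $A$ lies in $\mathbb H$, so does that of $F(A)$. This is the half-plane form of von Neumann's inequality [11], and it follows by inserting $A+i\epsilon$ into the Nevanlinna representation of $F$. Apply it to $F=T+ic$ or $F=i(T+c)$, and use $\|f\|\le1$. ∎

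With this lemma we can confine $T$, $W$ and $u$ to quadrants.

***Lemma 3.*** *For all $n\ge0$ and $I\in\mathbb H$, the functions $T$, $W$ and $-iu$ map $\mathbb H$ into $Q$.*

*Proof.* Suppose first that

$$\operatorname{Im}(I+x+T)>0\quad\text{on }\mathbb H. \tag{13}$$

By (10), $u$ lies in the open second or fourth quadrant, and its behavior at infinity selects the second. Differentiating (10) gives

$$u'=(1+T')\cdot\frac{-1}{2u},\qquad 0<\arg\frac{-1}{2u}<\frac\pi2 .$$

If $\operatorname{Im}T$ takes a negative value, it attains a minimum $-c<0$ on the real axis, because $T\to0$ at infinity. At that point its tangential derivative vanishes and its inward derivative is nonnegative. So $T'$ is real and nonnegative there, and $\operatorname{Im}u'>0$. Lemma 2 then gives $\operatorname{Im}T=\operatorname{Im}u'+\operatorname{Im}W>-c$, a contradiction.

At a negative minimum of $\operatorname{Re}T$ we have instead $\operatorname{Re}T'=0$ and $\operatorname{Im}T'\le0$. Then $-\pi/2<\arg(1+T')\le0$, so $\operatorname{Re}u'>0$, and the same contradiction follows. Thus (13) implies $T(\mathbb H)\subset Q$, and Lemma 2 gives $W(\mathbb H)\subset Q$.

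We now verify (13) for $I=e^{i\pi/3}\zeta$ with $\zeta$ large and positive. As a function of $r$, the quotient $y/P$ is entire of order at most $3/2$, and its zeros $-t_1>-t_2>\cdots$ are negative. For $n\ge1$, Sturm comparison in (7) shows that consecutive zeros of $y$ in $[-t_l,0]$ are at least $\pi/\sqrt{t_l}$ apart. Hence $t_l^{3/2}\ge\pi l$. For $n=0$, the $t_l$ are the moduli of the Airy zeros increased by $\zeta$. In both cases $\sum t_l^{-2}$ is bounded independently of $\zeta\ge0$.

On $\mathbb H$ we have $|\arg r|\le2\pi/3$, and the nodes have $r_j\ge0$. Hadamard's factorization therefore gives

$$|T|=\Big|\sum_l\frac1{r+t_l}\Big(\frac1{r+t_l}+\sum_j\frac2{r_j+t_l}\Big)\Big|\le\tfrac43(2n+1)\sum_lt_l^{-2}.$$

So (13) holds once $\zeta$ is large.

Finally, $T$ is continuous in $I$ in the supremum norm on $\mathbb H$. Within the half-plane $\operatorname{Im}I>0$, the set of $I$ for which $T(\mathbb H)\subset Q$ is therefore nonempty and closed. It is also open, because (13) holds near each of its points. Hence it is the whole half-plane, and (13) holds there. Real $I$ follows by continuity. ∎

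We can now prove the lower bound (2). Let $I$ be real and $n\ge1$. The difference $h=u-u_0$ is bounded on $\mathbb H$, with $h\sim-n/x$ at infinity. By (10),

$$h'+(u+u_0)h=-W. \tag{14}$$

On the real axis $|y_0|^2\operatorname{Im}u_0$ is a positive constant. Together with Lemma 3 and the minimum principle, this gives $\operatorname{Im}u_0>0$ on $\mathbb H$. The vector field $V=-1/(u+u_0)$ is thus bounded, takes values in $Q$, and has positive imaginary part. Its trajectories $x(t)$ exist for all $t\ge0$ and lie in the open half-plane for $t>0$. Integrating (14) along one of them gives

$$h(x(0))=\int_0^\infty e^{-t}\,W(x(t))\,V(x(t))\,dt .$$

Since $W$ is not constant, it maps the open half-plane into the interior of $Q$. The integrand therefore has positive imaginary part, and $\operatorname{Im}h>0$ on $\mathbb H$.

By Lemma 3 with $n=0$, the derivative $u_0'$ takes values in $Q$. By Lemma 1, $x_j\in Q$. So

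$$u_0(x_j)-u_0(0)=x_j\int_0^1u_0'(tx_j)\,dt$$

has nonnegative imaginary part. Equations (10) and (5) now give

$$\operatorname{Im}\lambda_n=2\sum_j\operatorname{Im}u(x_j)>2\sum_j\operatorname{Im}u_0(x_j)\ge2n\operatorname{Im}u_0(0)=2\pi n\nu_0 ,$$

which is (2).

The same positivity yields the limits (3). A holomorphic function on the upper half-plane with $\operatorname{Im}F\ge0$ and $F\sim-m/x$ is the Cauchy transform of a positive measure of mass $m$. Applied to $T^2$, $W^2$ and $h$, this gives bounds that do not depend on $I$:

$$|T|,\,|W|\le\frac{2n+1}{\sqrt{\operatorname{Im}x}},\qquad |h|\le\frac n{\operatorname{Im}x},\qquad |h'|\le\frac n{(\operatorname{Im}x)^2}. \tag{15}$$

The real part of (10) for $n=0$ also gives

$$\operatorname{Im}u_0(x)\ge\sqrt{I+x}\qquad(x\ge-I). \tag{16}$$

For $I\to+\infty$, write (9) as $\lambda_n=x\,(2uP'/P+P''/P-W)$ and take $x=-R+i$ with $R>0$ fixed. Every node is at distance at least $R$ from this point, and $|u(x)|^2=I+O(1)$ by (10) and (15). Hence

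$$|\lambda_n|\le2n\sqrt{1+R^{-2}}\,\sqrt I+O(1).$$

Since $\pi\nu_0\ge\sqrt I$ by (16), and $R$ is arbitrary, the first limit in (3) follows.

For $I=-\kappa^2$ with $\kappa\to\infty$, Eq. (4) is a tunneling problem of the kind met in the Stark effect. The second limit in (3) is thus a formula of Bender–Wu type [12], and we derive it directly from (15). Take $n=1$, normalize $y'(0)=y_0(0)=1$, and let $\gamma=\lim_{x\to\infty}y/y_0$. The flux of $y_0$ is now $\pi\nu_0$, so (6) gives

$$\operatorname{Im}\lambda_1\int_0^\infty|y|^2\frac{dx}x=\pi\nu_0|\gamma|^2. \tag{17}$$

We compute $\gamma$ along the imaginary axis $x=ik$. Let $s=\sqrt{\kappa^2-x}$ with $\operatorname{Re}s>0$. By (10), (15) and Lemma 3, both $u$ and $u_0$ equal $-s+O(|s|^{-1}k^{-1/2})$. In particular,

$$\lambda_1=2u(0)=2u(i)-iW(i)=-2\kappa+O(1).$$

Fix $0<\delta<1$. For $k\ge\delta$, the definition of $W$ gives $W=2/(\kappa+s)+O(1/k)$. Then (14) and (15) give

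$$h=\frac1{s(\kappa+s)}+O\Big(\frac1{k|s|}+\frac1{|s|^4}\Big).$$

The error integrates to $o(1)$ over $k\ge\delta$, because $|s|\ge\max(\kappa,\sqrt k)$. For $k\le\delta$, integrate (14) downward from $x=i$. Since $\operatorname{Im}(u+u_0)\ge0$, we get $|h(ik)|\le|h(i)|+\int_0^1|W(it)|\,dt\le7$. Letting first $\kappa\to\infty$ and then $\delta\to0$, we find, uniformly in $k$,

$$\frac y{y_0}=x\exp\int_0^xh=\frac{4\kappa^2x}{(\kappa+s)^2}\,(1+o(1)).$$

Therefore $|\gamma|\sim4\kappa^2$.

It remains to evaluate the integral in (17). For $x>0$, the flux $|y|^2\operatorname{Im}u$ increases to $\pi\nu_0|\gamma|^2$. Since $\operatorname{Im}u>\operatorname{Im}u_0=\pi\nu_0/|y_0|^2$, it follows that $|y|\le|\gamma y_0|$. By Lemma 3, $|y_0|$ is nonincreasing, and by (16), $|y_0|^2\le\pi\nu_0\sqrt{2/x}$ for $x\ge2\kappa^2$. The Airy asymptotics give $|y_0(1)|=O(e^{-\kappa})$ and $\pi\nu_0\sim\kappa e^{-4\kappa^3/3}$. So $|y(1)|$ and the contribution of $x\ge1$ are exponentially small.

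Since $\lambda_1/\kappa\to-2$, we have $\kappa y(t/\kappa)\to te^{-t}$ locally uniformly. On $[4/\kappa,1]$ and for large $\kappa$,

$$|y|''\ge\operatorname{Re}(y''/y)\,|y|\ge\kappa^2|y|/4 .$$

The maximum principle then gives $|y(x)|\le|y(4/\kappa)|e^{2-\kappa x/2}+|y(1)|$ on this interval. By dominated convergence, the integral in (17) is asymptotic to $\kappa^{-2}\int_0^\infty te^{-2t}dt=1/(4\kappa^2)$. Hence $\operatorname{Im}\lambda_1\sim64\pi\kappa^6\nu_0$, and the proof of the Theorem is complete.

We now return to correlated noise. Let $\epsilon^2$ be the correlation time in our units, and rescale $z$ to unit variance. Put $\varphi=2\arctan v$, $b=1+\cos\varphi$ and $a=1-\cos\varphi+Ib$. After the stationary Gaussian in $z$ is factored out, the Fokker–Planck operator of [1] is

$$L_\epsilon f=-\partial_\varphi\big[(a+\epsilon^{-1}zb)f\big]+\epsilon^{-2}(\partial_z^2-z\partial_z)f .$$

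We define it on functions that are smooth in $\varphi$ and polynomial in $z$, and take its closure in $L^2$ with the Gaussian weight.

***Corollary.*** *Fix real $I$ and $R>0$. For all sufficiently small $\epsilon>0$, every nonzero eigenvalue of $L_\epsilon$ with $\operatorname{Re}\lambda\ge-R$ satisfies $|\operatorname{Im}\lambda|>2\pi\nu_0(\epsilon)$, where $\nu_0(\epsilon)$ is the rate in the correlated noise. Each $\lambda_n$ is a limit of spectral points of $L_\epsilon$ as $\epsilon\to0$.*

*Proof.* The convergence $\nu_0(\epsilon)\to\nu_0$ is standard [13]. The backward generator maps

$$F+\epsilon zbF'+\tfrac12\epsilon^2(z^2-1)\,b(bF')'$$

to $aF'+b(bF')'+O(\epsilon(1+|z|^3))$. Periodic functions $F$ show that the stationary law of $\varphi$ converges to the white-noise one. The choice $F=\varphi$ then gives the convergence of the rate.

Next suppose that, along a sequence $\epsilon\to0$, we have $\|f\|=1$, the mean of $f$ tends to zero, $\lambda$ converges, and $\|(L_\epsilon-\lambda)f\|\to0$. We claim that the limit of $\lambda$ is some $\lambda_n$ or $\bar\lambda_n$. We may take $f$ smooth in $\varphi$ and polynomial in $z$. Integration by parts in both variables gives

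$$\operatorname{Re}\langle f,L_\epsilon f\rangle\le C+C\epsilon^{-1}\|\partial_zf\|-\epsilon^{-2}\|\partial_zf\|^2 . \tag{18}$$

So $\|\partial_zf\|=O(\epsilon)$. Let $f_m(\varphi)$ be the coefficients of $f$ in the orthonormal Hermite basis. Then $f-f_0=O(\epsilon)$, and $w=f_1/\epsilon$ is bounded in $L^2$. The first two components of the equation read, in $L^2$,

$$(af_0+bw)'=-\lambda f_0+o(1),\qquad (bf_0+\sqrt2\,bf_2+\epsilon af_1)'=-w+o(1).$$

The second equation shows that $bf_0$ is precompact in $L^2$. The first shows that $af_0+bw$ is uniformly bounded. Since $a(\pi)=2$ and $b(\pi)=0$, the norm of $f_0$ on $|\varphi-\pi|<\delta$ is $O(\sqrt\delta)$. Hence a subsequence of $f_0$ converges in $L^2$. Its limit $g$ is nonzero, has mean zero, and solves $\lambda g=-(ag-b(bg)')'$. Thus $p=bg$ is an integrable solution of (1) with $\int p\,dv=0$, which proves the claim.

If the first assertion failed along a sequence $\epsilon\to0$, the offending eigenvalues would be bounded, by (18), and their eigenfunctions would have mean zero. The claim would then contradict (2).

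For the second assertion, suppose that a small closed disk around $\lambda_n$ is free of spectrum along a sequence $\epsilon\to0$. On its boundary $\lambda\ne0$, so approximate eigenfunctions have mean $o(1)$, and the claim bounds the resolvent there uniformly. The maximum principle extends this bound to the center. But if $g$ is the white-noise eigenfunction, then $L_\epsilon-\lambda_n$ maps

$$g-\epsilon z(bg)'+\tfrac12\epsilon^2(z^2-1)\big(b(bg)'\big)'$$

to $O(\epsilon)$, a contradiction. ∎

In conclusion, the Theorem and the continuity of $\lambda_1$ determine how far the firing rate constrains the cut-off frequency of [1] in white noise. With an absolute constant $C$,

$$\nu_0<f_c\le C\,\nu_0\big(1+\max(0,-I)^3\big).$$

The left side is approached far above threshold. The order of the right side is attained far below threshold, where $f_c/\nu_0\sim128|I_0|^3/\sigma^4$, or equivalently $f_c\sim18\,\nu_0\ln^2\nu_0$ in our time units. The proposal of [1] that the rate sets this frequency is thus correct up to a squared logarithm, but the inequality points in the opposite direction.

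These statements concern eigenfrequencies. Far below threshold the first mode is strongly damped, and $f_c$ should not be read as a half-power frequency. The Corollary gives no explicit range of correlation times, and we have not recomputed the data of [1] at finite $\tau_c$. Whether $f_c>\nu_0$ holds for every correlation time remains open.

---

[1] B. Naundorf, T. Geisel, and F. Wolf, arXiv:physics/0307135 (2003).

[2] N. Fourcaud-Trocmé, D. Hansel, C. van Vreeswijk, and N. Brunel, J. Neurosci. **23**, 11628 (2003); B. Naundorf, T. Geisel, and F. Wolf, J. Comput. Neurosci. **18**, 297 (2005).

[3] E. S. Schaffer, S. Ostojic, and L. F. Abbott, PLoS Comput. Biol. **9**, e1003301 (2013).

[4] B. Pietras, N. Gallice, and T. Schwalger, arXiv:2003.06038 (2020).

[5] A. Pérez-Cervera, B. Lindner, and P. J. Thomas, Biol. Cybern. **116**, 219 (2022).

[6] L. Falorsi, G. V. Vinci, and M. Mattia, arXiv:2607.20699 (2026).

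[7] B. I. Halperin, Phys. Rev. **139**, A104 (1965). For the transformed eigenvalue equation see A. Comtet, C. Texier, and Y. Tourigny, arXiv:2110.01522, Sec. II C.

[8] F. W. J. Olver, *Asymptotics and Special Functions* (Academic Press, New York, 1974), Chap. 6.

[9] J. J. Loeffel, A. Martin, B. Simon, and A. S. Wightman, Phys. Lett. B **30**, 656 (1969). For an account and an extension of the method see V. Grecchi and A. Martinez, arXiv:1201.2797 (2012).

[10] Yu. Baryshnikov, Probab. Theory Relat. Fields **119**, 256 (2001).

[11] J. von Neumann, Math. Nachr. **4**, 258 (1951).

[12] C. M. Bender and T. T. Wu, Phys. Rev. D **7**, 1620 (1973); E. Harrell and B. Simon, Duke Math. J. **47**, 845 (1980).

[13] G. A. Pavliotis and A. M. Stuart, *Multiscale Methods: Averaging and Homogenization* (Springer, New York, 2008). For the expansion of the rate in $\tau_c$ see N. Brunel and P. E. Latham, Neural Comput. **15**, 2281 (2003).
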